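# A NEARLY MINIMAX BANDWIDTH SELECTOR FOR ARBITRARY LINEAR SMOOTHERS IN GAUSSIAN REGRESSION

Claude

*Autonomous unpublished manuscript*

This paper asks how well the smoothing parameters of a general linear smoother can be chosen from the data. We consider any family of $N$ linear smoothers on any fixed design of size $n$. The errors are normal with known variance, and the regression function lies in a known ellipsoid. A selector is judged by its regret, the expected excess of the mean averaged squared error at the selected parameter over its minimum. It is shown that the minimax regret is given by a second difference of the oracle risk. This holds up to powers of $\log(nN)$, a constant change in the radius of the ellipsoid, and a remainder equal to any chosen negative power of $n$ times the largest possible regret. No condition is placed on the shape of the risk function. The bound is attained by a randomized selector which uses data-driven pilots with $O(\log n)$ stages and polynomially many convex programs. In an example with dyadic bandwidths it improves on Rice's criterion by a power of $n$.

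*Keywords:* Bandwidth choice; double-smoothing; linear smoother; minimax regret; pilot estimate

## 1. INTRODUCTION AND MOTIVATION

Kernel estimators, local polynomials, splines and seasonal filters are linear smoothers, and each has one or more parameters to be chosen. First generation selectors, such as that of Rice [22], minimize an unbiased estimate of the risk. Double-smoothing (DS), due to Müller [18] and Härdle, Hall and Marron [11], estimates the bias from a pilot smoother instead and can be much more accurate. Heiler and Feng [13] emphasize two features of DS. It can be written down for any linear smoother, and its pilot raises a new selection problem, whose solution needs a further pilot. Their theory concerns one bandwidth and an equally spaced design. This leaves two questions. What is the best that can be done for a general linear smoother? And can the sequence of pilots be brought to an end without losing that accuracy?

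Optimality results for bandwidth selection, starting with Hall and Marron [10] and Fan and Marron [8], treat particular estimators whose risk has a known expansion and a regular minimum. For wider families there are oracle inequalities, e.g., Kneip [17] for selection and Bellec and Yang [1] for aggregation. These do not determine the best regret for a given family and a given smoothness class.

General answers are known for some problems of estimating a single number. Donoho [5] expressed the minimax risk of a linear functional through a modulus of continuity; see also Polyanskiy and Wu [21]. Donoho and Nussbaum [6] treated diagonal quadratic functionals. Juditsky and Nemirovski [15] constructed estimates of general quadratic forms and assessed them numerically. For problems with $N$ decisions, Foster et al. [9] and Chen et al. [3] obtain bounds that agree up to $\log N$ when the class of distributions is convex. The class of normal distributions with unknown mean is not convex.

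We answer both questions up to logarithmic factors and a constant change of radius, for normal errors with known variance and a known ellipsoid. The smoothers need not be symmetric, ordered or commuting, and the risk may have many minima.

Section 2 states the result. Section 3 describes the selector and proves the upper bound. Its main ingredient is a pilot that is accurate in directions which depend on the pilot itself. Section 4 proves the lower bound. Section 5 gives a comparison with Rice's criterion, and section 6 concludes.

## 2. THE SELECTION PROBLEM AND ITS MODULUS

Consider the model
$$Y_i=m(x_i)+\varepsilon_i,\qquad 1\le i\le n,$$
with arbitrary fixed design points and error variance $\sigma^2$. We also write $m$ for the vector of the values $m(x_i)$. The smoothers are $S_hY$, $h\in H$, where the $S_h$ are arbitrary $n\times n$ matrices. We call $h$ the bandwidth, although it may stand for several bandwidths, a kernel or a polynomial order.

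For a weight matrix $W\succeq0$ the risk is
$$M(h;m)=E(S_hY-m)^TW(S_hY-m)=m^TA_hm+v_h,$$
where $A_h=(I-S_h)^TW(I-S_h)$ and $v_h=\sigma^2\operatorname{tr}(S_h^TWS_h)$. The choice $W=I/n$ gives the mean averaged squared error (MASE). Define the oracle risk, the regret and the minimax regret over a class $\Theta$ by
$$M_0(m)=\min_hM(h;m),\quad r(h;m)=M(h;m)-M_0(m),\quad R(\Theta)=\inf_{\hat h}\sup_{m\in\Theta}E\,r(\hat h;m).$$
Selectors may be randomized. The assumptions are as follows.

- *A1* The errors are independent $N(0,\sigma^2)$ with $\sigma$ known. We take $\sigma=1$.
- *A2* $H$ has $N\ge2$ elements, and $\Theta\subset\mathbb R^n$ is nonempty and compact.
- *A3* $\Theta=\Theta_1$, where $\Theta_a=\{m:|m-m_*|_*\le a\}$ and the norm $|\cdot|_*$ has Gaussian type 2 constant $\tau$. That is, $E|\sum\zeta_iy_i|_*^2\le\tau^2\sum|y_i|_*^2$ for all vectors $y_i$ and independent standard normal $\zeta_i$.

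*A3* is needed only for the lower bound. Every ellipsoid has $\tau=1$, including a Sobolev ball restricted to any design. A maximum of $J$ Euclidean seminorms has $\tau=O(\sqrt{\log 2J})$, which covers bounds on divided differences. Type 2 classes are used for mean estimation by Neykov [20].

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle A,B\rangle=\operatorname{tr}(AB)$ for symmetric matrices. Outside section 5, $c$ and $C$ are positive absolute constants whose values may change.

For a distribution $\pi$ on $\Theta$ with mean $\mu$ and covariance $P$, put
$$M(h;\pi)=\mu^TA_h\mu+\operatorname{tr}(A_hP)+v_h.\tag{1}$$
Let $M_0(\pi)=\min_hM(h;\pi)$ and $r(h;\pi)=M(h;\pi)-M_0(\pi)$. We identify $\pi$ with its moments $(\mu,\,P+\mu\mu^T)$. These form a compact convex set $\mathcal G$, on which $M(h;\cdot)$ is affine and $M_0$ is concave.

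Call two distributions *$d$-close* if
$$\|\mu_1-\mu_0\|\le d,\qquad \|P_0\|,\|P_1\|\le d^2,\qquad \|P_1-P_0\|_F\le d^2.\tag{2}$$
Their *gap* is the second difference
$$M_0\Big(\frac{\pi_0+\pi_1}2\Big)-\frac{M_0(\pi_0)+M_0(\pi_1)}2=\min_h\frac{r(h;\pi_0)+r(h;\pi_1)}2.$$
The modulus $\omega(\Theta,d)$ is the largest gap of a $d$-close pair in $\mathcal G$.

**THEOREM 1** *Let A1 and A2 hold. For $0<\delta<1$ put $L=\log(6n^2N^2/\delta)$, and let $\bar r$ be the maximum of $r$ on $H\times\Theta$.*

*(i) With $d_n=CL^{5/2}$, the selector of section 3 satisfies*
$$\sup_{m\in\Theta}E\,r(\hat h;m)\le\log_2(4N)\,\omega(\Theta,d_n)+2\delta\bar r.$$

*(ii) If A3 also holds, then*
$$R(\Theta)\ge c\,\omega\big(\Theta_{c/\tau},\,c/\sqrt{\log N}\big),\tag{3}$$
*and for every $d>0$,*
$$R(\Theta)\ge c\,\{(1+d^2)\log N\}^{-8}\,\omega(\Theta_{c/\tau},d).\tag{4}$$

*In particular, under A1–A3,*
$$cL^{-48}\,\omega(\Theta_{c/\tau},d_n)\le R(\Theta)\le CL\,\omega(\Theta,d_n)+2\delta\bar r.$$

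In examples (3) is the more useful lower bound. The point of (4) is that no growth condition on $\omega$ as a function of $d$ has to be assumed. We have not optimized the powers of $L$.

A continuous family is treated through a grid. If the grid raises $M_0$ by at most $\eta$ on $\mathcal G$, it changes $\omega$ by at most $\eta$. For $p$ bandwidths on a polynomially fine grid, $\log N=O(p\log n)$. Two special cases show how the theorem works.

*Case 1* $N=2$. Let $q=M(1;\cdot)-M(2;\cdot)$. The gap is zero unless $q(\pi_0)$ and $q(\pi_1)$ have opposite signs, and then it equals $\frac12\min_i|q(\pi_i)|$. The regret is of first order in the accuracy with which risks can be compared.

*Case 2* A regular minimum. Let $h$ range over a convex subset of $\mathbb R^p$. Suppose that each $\pi\in\mathcal G$ has an optimum $h(\pi)$ with $r(h;\pi)\ge\kappa\|h-h(\pi)\|^2$. Let $\rho$ bound the Lipschitz constant of $\phi=M(\cdot;\pi_1)-M(\cdot;\pi_0)$ over $d$-close pairs. With $h_i=h(\pi_i)$,
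$$2\kappa\|h_0-h_1\|^2\le r(h_0;\pi_1)+r(h_1;\pi_0)=\phi(h_0)-\phi(h_1)\le\rho\|h_0-h_1\|.$$
Hence $\omega\le\rho^2/(8\kappa)$. The regret is now of second order, and on a fine grid the selector has error of order at most $\rho/\kappa$, up to logarithms. When $h$ is a log-bandwidth, the root $n$ situation corresponds to $\rho/\kappa\approx n^{-1/2}$.

*Remark* The bound on $\|P_i\|$ in (2) cannot be dropped. Take $n=2$ and $W=I$, and let $\Theta$ be the disc of radius $a\ge2$ about the origin. Let the smoothers be the projections on a fine grid of lines containing both axes. Choosing the line nearest to $Y$ gives regret at most 3. But the uniform distributions on $((a+1)/2,\pm a/2)$ and on $((a-1)/2,\pm a/2)$ satisfy the rest of (2) with $d=1$, and their gap is $(2a-1)/8$. This bound makes the set of close pairs nonconvex, and it is the reason why the selector below uses data-driven pilots.

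We shall use two facts about a polynomial $X$ of degree at most two in normal variables:
$$\Pr\{|X|>x\|X\|_2\}\le Ce^{-cx},\qquad \Pr\{X\ge EX+\operatorname{sd}(X)/36\}\ge c_0:=36^{-2}.\tag{5}$$
Both follow from $\|X\|_p\le(p-1)\|X\|_2$ for $p\ge2$ (Janson [14], chapter 5). For the second, Hölder's inequality gives $E(X-EX)_+\ge\operatorname{sd}(X)/18$, and then the Cauchy–Schwarz inequality applies. Using the second fact for $X$ or $-X$ also gives $\Pr\{|X|\ge\|X\|_2/36\}\ge c_0$.

## 3. THE PROPOSED DATA-DRIVEN PROCEDURE

Put $\ell=\lfloor\log_2n\rfloor+2$ and $s^2=\ell+1$. We first split the noise, as in Nemirovski [19]. Draw independent standard normal vectors $\zeta_0,\dots,\zeta_\ell$ with average $\bar\zeta$, and set $Z_l=Y+s(\zeta_l-\bar\zeta)$. A covariance calculation shows that
$$Z_l=m+s\xi_l,\qquad 0\le l\le\ell,$$
with independent standard normal vectors $\xi_l$.

### The pilot

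A pilot $z$ will determine which statistics are used, and these determine the directions in which $z$ must be accurate. We describe the directions by a measurable map $z\mapsto U(z)$ with $U(z)\succeq0$ and $\operatorname{tr}U(z)\le1$. The aim is to make $(m-z)^TU(z)(m-z)$ small.

The search below checks the pilot and corrects it where a check fails. That idea is familiar from multicalibration [12] and the reusable holdout [7]. The arrangement in nested subspaces is what allows a logarithmic number of copies to suffice.

Let $b=\lceil12L\rceil$ and $t^2=16b\ell Ls^2$, and write $\Pi_E$ for the orthogonal projection on $E$. The search keeps subspaces
$$\mathbb R^n=V_1\supset V_2\supset\dots\supset V_{\ell+1}=\{0\},$$
starting from $V_2=\{0\}$. At any time only the part $\Pi_{V_l}Z_l$ of $Z_l$ has been read. One round is as follows.

(a) Let $\Pi_l$ project on the orthogonal complement of $V_{l+1}$ in $V_l$. These projections are held fixed during the round. The current pilot is $z=\sum_{l=1}^\ell\Pi_lZ_l$.

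(b) Let $U(z)=\sum\lambda_ie_ie_i^T$ be a spectral decomposition. Draw $b$ independent probes $u=\sum\pm\sqrt{\lambda_i}\,e_i$, with independent fair signs.

(c) For $l=1,\dots,\ell-1$ in this order, let $E_l$ be the span of the $b$ vectors $\Pi_lu$. Read $\Pi_{E_l}Z_{l+1}$ and replace $V_{l+1}$ by $V_{l+1}\oplus E_l$. If $\|\Pi_{E_l}(Z_{l+1}-Z_l)\|>t$, the pilot is *rejected at stage $l$* and a new round begins at once.

(d) If no stage rejects, return the pilot $z$ of (a).

Every rejection enlarges a subspace, so there are at most $n\ell$ rounds.

**LEMMA 1** *For every $m\in\mathbb R^n$ and every such map $U$, the returned pilot satisfies $(m-z)^TU(z)(m-z)\le CL^5$ with probability at least $1-2n\ell e^{-L}$.*

*Proof* Each $Z_l$ is read along successive orthonormal vectors. Each of these vectors is determined by earlier readings and probes. The corresponding coordinates of the $\xi_l$ are therefore conditionally standard normal. There are at most $n\ell$ of them. So, except with probability $n\ell e^{-L}$, all are at most $\sqrt{2L}$ in absolute value. On this event we always have
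$$\|\Pi_{V_l}\xi_l\|^2\le2L\dim V_l,\qquad s\|\Pi_{E_l}\xi_{l+1}\|\le s\sqrt{2Lb}\le t/2.\tag{6}$$

Let $n_l=\dim V_l$ at the start of the last round, and let $k_l$ be the number of rejections at stage $l$. By (6), each such rejection has $s\|\Pi_{E_l}\xi_l\|>t/2$. The spaces $E_l$ of different rounds are orthogonal and lie in $V_l$. Hence
$$k_l\le8Ls^2n_l/t^2=n_l/(2b\ell).$$
An earlier round can enlarge $V_{l+1}$ only if it is rejected at stage $l$ or later, and it adds at most $b$ dimensions. Since the $n_l$ are nonincreasing,
$$n_{l+1}\le b\sum_{j\ge l}k_j\le n_l/2.$$
Thus $n_\ell\le n2^{1-\ell}<1$, and $\Pi_\ell=0$ in the last round.

No stage of the last round rejects, so (6) gives $s\|\Pi_{E_l}\xi_l\|\le3t/2$ for $l<\ell$. Each probe $u$ of that round has $\|u\|\le1$ and $\Pi_lu\in E_l$. Therefore
$$|u^T(z-m)|=s\Big|\sum_{l<\ell}(\Pi_lu)^T\xi_l\Big|\le\tfrac32t\sqrt\ell.$$

Finally, in any round write $x=m-z$. Given the $Z_l$ and the earlier probes, $u^Tx$ has second moment $x^TU(z)x$ and fourth moment at most $3(x^TU(z)x)^2$. By the Paley–Zygmund inequality, $(u^Tx)^2\ge x^TU(z)x/2$ with probability at least $1/12$. Except with probability $n\ell e^{-L}$, every round has such a probe. In the last round this gives $x^TU(z)x\le\frac92t^2\ell\le CL^5$. ∎

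### The selector

We may assume $\bar r>0$. Put $d=d_n$ and $\eta=\delta\bar r/\log_2(4N)$. For a pilot $z$ define
$$\Gamma_z(\pi)=P+(\mu-z)(\mu-z)^T,$$
which is affine on $\mathcal G$, and the convex function
$$\Phi_z(\pi_0,\pi_1)=\|\Gamma_z(\pi_0)+\Gamma_z(\pi_1)\|+\|\Gamma_z(\pi_1)-\Gamma_z(\pi_0)\|_F.$$
If $\Phi_z\le d^2/4$, then $\|\mu_i-z\|\le d/2$, $\|P_i\|\le d^2/4$ and $\|P_1-P_0\|_F\le3d^2/4$. The pair is then $d$-close.

For $j,k\in H$ the function
$$F_{jk}(\pi_0,\pi_1)=M_0\Big(\frac{\pi_0+\pi_1}2\Big)-\frac{M(j;\pi_0)+M(k;\pi_1)}2$$
is concave, and the gap of a pair equals $\max_{j,k}F_{jk}$. Steps 1–3 are carried out separately for each $(j,k)$.

1. For a given $z$, let $\gamma(z)$ be the maximum of $F_{jk}$ on $\mathcal G^2$ subject to $\Phi_z\le d^2/4$, or zero if there is no such pair. Then $\gamma(z)\le\omega(\Theta,d)$. Find symmetric matrices $B=B(z)\succeq0$ and $D=D(z)$, with $\operatorname{tr}B\le1$ and $\|D\|_F\le1$, such that
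$$\langle B,\Gamma_z(\pi_0)+\Gamma_z(\pi_1)\rangle+\langle D,\Gamma_z(\pi_1)-\Gamma_z(\pi_0)\rangle>d^2/4\tag{7}$$
for every pair with $F_{jk}\ge\gamma(z)+\eta$.

2. Run the pilot search with $U(z)=\{B(z)+D(z)^2\}/2$. Keep the returned $z$ and its matrices $B$ and $D$.

3. Compute $T=(Z_0-z)^TD(Z_0-z)-s^2\operatorname{tr}D$, and record the constraints
$$\langle B,\Gamma_z(\pi)\rangle\le d^2/16,\qquad|\langle D,\Gamma_z(\pi)\rangle-T|\le d^2/16.\tag{8}$$

4. Let $\mathcal C$ be the set of $\pi\in\mathcal G$ satisfying all recorded constraints. Draw $\hat h$ from a probability vector $p$ minimizing $\max_{\pi\in\mathcal C}\sum_hp_hr(h;\pi)$. If $\mathcal C$ is empty, take any bandwidth.

The matrices in step 1 exist. The pairs with $F_{jk}\ge\gamma(z)+\eta$ form a compact convex set, and $\Phi_z>d^2/4$ on this set. The left side of (7) is affine in the pair and linear in $(B,D)$, and its maximum over $(B,D)$ is $\Phi_z$. So the minimax theorem applies. Since (7) is strict, $(B,D)$ can be taken as the first suitable member of a countable dense list, which makes it measurable in $z$.

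The procedure solves $O(N^2n\log 2n)$ convex programs. For an ellipsoid they are semidefinite programs, since $\mathcal G$ is then described by $P\succeq0$ and one linear inequality in the moments (Sturm and Zhang [23]). Passing to moment matrices, and deciding on the basis of a set cut out by finitely many statistics, are ideas taken from [15, 16].

**LEMMA 2** *Let $\mathcal C\subset\mathcal G$ be nonempty, compact and convex. If every pair in $\mathcal C$ has gap at most $\gamma$, then*
$$\min_p\max_{\pi\in\mathcal C}\sum_hp_hr(h;\pi)\le\gamma\log_2(4N).$$

*Proof* By the minimax theorem, the left side is the supremum of $M_0(E\pi)-EM_0(\pi)$ over finitely valued random elements $\pi$ of $\mathcal C$. Values that share an optimal bandwidth can be replaced by their weighted average without changing this quantity. So $N$ values suffice.

We now use a dyadic argument from the theory of approximately convex functions (cf. Cholewa [4]). Realize $\pi$ as a step function on $[0,1]$ with fewer than $N$ jumps. Let $\pi^{(k)}$ be its average over the dyadic intervals of length $2^{-k}$. An interval contributes at most $2^{-k}\gamma$ to $EM_0(\pi^{(k)})-EM_0(\pi^{(k+1)})$, and it contributes nothing unless it contains a jump. Since $\pi^{(k)}\to\pi$ almost everywhere,
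$$M_0(E\pi)-EM_0(\pi)\le\gamma\sum_{k\ge0}\min(1,N2^{-k})\le\gamma\log_2(4N).\qquad∎$$

*Proof of theorem 1(i)* Two elements satisfying (8) cannot satisfy (7). So, whatever the data, every pair in $\mathcal C$ has $F_{jk}<\omega(\Theta,d)+\eta$ for all $j,k$. By lemma 2, if $\mathcal C$ is nonempty the minimum in step 4 is at most $\log_2(4N)\,\omega(\Theta,d)+\delta\bar r$.

It remains to show that $\mathcal C$ contains the point mass at $m$ with probability at least $1-\delta$. Fix $(j,k)$ and put $x=m-z$. On the event of lemma 1,
$$x^TBx+\|Dx\|^2\le CL^5.$$
The search does not use $Z_0$. Given its outcome,
$$T-x^TDx=2s\,x^TD\xi_0+s^2(\xi_0^TD\xi_0-\operatorname{tr}D)$$
has mean zero and variance at most $4s^2\|Dx\|^2+2s^4\le CL^6$. By (5) its absolute value is at most $CL^4$, except with probability $e^{-L}$. So the point mass satisfies (8) if the constant in $d_n$ is large enough. Summed over $(j,k)$, the exceptional probabilities are at most $3N^2n\ell e^{-L}\le\delta$, because $\ell\le2n$. ∎

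At a saddle point of step 4, $p$ is supported on minimizers of $M(\cdot;\hat\pi)$ for one $\hat\pi\in\mathcal C$. By (1), $\hat h$ therefore minimizes a criterion of DS form. It is the sum of the variance, the squared bias computed from an estimate $\hat\mu$, and a correction $\operatorname{tr}(A_h\hat P)$.

## 4. THE LOWER BOUND

Let $a=C\tau$ with $C$ sufficiently large. Put $R=R(\Theta_a)$ and $\tilde r(h;m)=r(h;m)1\{m\in\Theta_a\}$. We bound $\omega(\Theta_1,d)$ in terms of $R$. Rescaling the norm then gives (3) and (4).

Two observations will be used. First, let $\pi$ be a distribution on $\Theta_1$, which may be taken finitely supported. Then $P=\sum p_iy_iy_i^T$ with probabilities $p_i$ and $|y_i|_*\le2$. By *A3*,
$$E|G|_*^2\le4\tau^2\qquad\text{for }G\sim N(0,P).\tag{9}$$
Second, if $\theta\sim N(\mu,P)$ has the moments of $\pi$, then
$$\Pr\{r(h;\theta)>x\}<c_0\quad\text{implies}\quad r(h;\pi)\le x.\tag{10}$$
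To see this, let $j$ be optimal for $\pi$. The polynomial $M(h;\theta)-M(j;\theta)$ has mean $r(h;\pi)$ and is at most $r(h;\theta)$. Now apply the second part of (5).

**LEMMA 3** *Let $\nu_0,\dots,\nu_5$ be normal distributions on $\mathbb R^n$ that are pairwise $d_0$-close, where $d_0=c/\sqrt{\log N}$ with $c$ sufficiently small. Then there is one $h\in H$ with*
$$\int\sqrt{\tilde r(h;m)}\,\nu_b(dm)\le\sqrt{300R},\qquad b=0,\dots,5.$$

*Proof* We use the reverse hypercontractive inequality of Borell [2] in the following form. Let $X,X'$ be jointly normal standard vectors with cross-covariance $\varrho I$. If $f\ge0$, $q>0$ and $\varrho^2\le1/(2+2q)$, then
$$E\big(E[f(X)\mid X']\big)^{-q}\le\big(E\sqrt{f(X)}\big)^{-2q}.$$

Under the prior $\nu_b=N(\mu_b,P_b)$ write $m=\mu_b+P_b^{1/2}X$. With further independent standard normal vectors $\zeta,\zeta'$, the observation can be represented as
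$$Y=\mu_b+P_b^{1/2}(X+\zeta/d_0)+(I-P_b/d_0^2)^{1/2}\zeta'.$$
It depends on $X$ only through $X+\zeta/d_0$, whose squared correlation with $X$ is at most $d_0^2$.

Put $f_{hb}(Y)=E_b[\tilde r(h;m)\mid Y]$ and $\alpha_{hb}=(\int\sqrt{\tilde r(h;\cdot)}\,d\nu_b)^2$. Take $q=\log(100N)$. Borell's and Jensen's inequalities give $E_bf_{hb}^{-q}\le\alpha_{hb}^{-q}$ whenever $\alpha_{hb}>0$. Hence, except with probability $1/100$, we have $f_{hb}(Y)\ge\alpha_{hb}/e$ for all $h$ simultaneously.

Let $R'>R$, and take a selector with regret at most $R'$ on $\Theta_a$. Then $E_bf_{\hat hb}(Y)\le R'$, so
$$\Pr\nolimits_b\{\alpha_{\hat hb}>300R'\}\le2/100.$$
Under $\nu_b$ the distribution of $Y$ is $N(\mu_b,I+P_b)$. Its Kullback–Leibler divergence from the one under $\nu_0$ is at most $(d_0^2+d_0^4)/2$. For small $c$, Pinsker's inequality bounds the total variation distance by $1/100$. Under $\nu_0$ the six exceptional events therefore have total probability at most $18/100$. So some $h$ has $\alpha_{hb}\le300R'$ for all $b$. Since $H$ is finite, we may let $R'\downarrow R$. ∎

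*Proof of (3)* Given a $d_0$-close pair on $\Theta_1$, apply lemma 3 to the two normal distributions with the same moments. By (9), each puts mass at most $c_0/3$ outside $\Theta_a$. By Markov's inequality, each gives $\{\tilde r(h;\cdot)>CR\}$ mass at most $c_0/3$. By (10), $r(h;\pi_0)$ and $r(h;\pi_1)$ are at most $CR$. ∎

*Proof of (4)* Let $\pi_0,\pi_1$ be a $d$-close pair on $\Theta_1$. We join the corresponding normal distributions by a chain of small steps. Lemma 3 supplies a good bandwidth at each step. We show that the risks of consecutive bandwidths nearly agree locally, and then, being polynomials, along the whole chain.

*Step 1: the chain.* Let $K=\lceil C(1+d^2)\log N\rceil$ with $C$ large, and let $\Delta=\mu_1-\mu_0$. An *increment of type 0* has distribution $N(0,P_0/K)$, and one of *type 1* has distribution $N(\Delta/K,P_1/K)$.

Adding five independent increments to a point $x$ gives one of six distributions, depending on the types. These are pairwise $d\sqrt{5/K}$-close. Let $h(x)$ be the first bandwidth in $H$ that satisfies lemma 3 for them.

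Let $G=(G_1,\dots,G_{3K})$ consist of independent increments, the first $2K$ of type 0 and the others of type 1. Put
$$\theta_0=\mu_0+\sum_{l=1}^KG_l,\qquad\theta_1=\mu_0+\sum_{l=2K+1}^{3K}G_l,\qquad x_i=\mu_0+\sum_{l=i+6}^{i+K}G_l,$$
and $h_i=h(x_i)$, for $0\le i\le2K$. Then $\theta_0\sim N(\mu_0,P_0)$ and $\theta_1\sim N(\mu_1,P_1)$, and $h_K$ is independent of $(\theta_0,\theta_1)$.

For $i<2K$ let
$$y_i=x_i+G_{i+K+1}=x_{i+1}+G_{i+6},\qquad q_i=M(h_i;\cdot)-M(h_{i+1};\cdot).$$
For $b=1,2,3$ let $X_b$ be a sum of four new independent increments, $b$ of them of type 1. For a quadratic polynomial $q$ define
$$\epsilon_i(q)=\max_{b}\big(E[q(y_i+X_b)^2\mid G]\big)^{1/2}.$$

*Step 2: local agreement.* The point $y_i+X_b$ equals $x_i$ plus five increments independent of $x_i$. It also equals $x_{i+1}$ plus five increments independent of $x_{i+1}$. Since $|q_i|\le r(h_i;\cdot)+r(h_{i+1};\cdot)$, the definition of $h(x)$ gives
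$$E\big[\,|q_i(y_i+X_b)|^{1/2}\,1\{y_i+X_b\in\Theta_a\}\big]\le C\sqrt R.\tag{11}$$

Let $\Omega$ be the event that $\theta_0$, $\theta_1$ and all $y_i$ lie in $\Theta_{a/2}$. Their means lie in $\Theta_1$. By (9) and Doob's inequality, the largest $|\cdot|_*$ norm of a centred partial sum of the $G_l$ has second moment at most $C\tau^2$. Also $E|X_b|_*^2\le C\tau^2$. So if $a/\tau$ is a large constant,
$$\Pr(\Omega^c)\le c_0/5,\qquad\Pr\{|X_b|_*>a/2\}\le c_0/2.$$

On $\Omega$, and given $G$, the indicator in (11) thus vanishes with probability at most $c_0/2$. By the consequence of (5) noted in section 2, $|q_i(y_i+X_b)|$ is at least $1/36$ of its conditional $L_2$ norm with conditional probability at least $c_0$. Hence (11) gives $E[1_\Omega\,\epsilon_i(q_i)^{1/2}]\le C\sqrt R$. By Markov's inequality, on $\Omega$ and outside an event of probability $c_0/5$,
$$\sum_i\epsilon_i(q_i)\le\Big(\sum_i\epsilon_i(q_i)^{1/2}\Big)^2\le CK^2R.\tag{12}$$

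*Step 3: extrapolation.* For $0\le t\le1$ put $\mu_t=\mu_0+t\Delta$ and $P_t=(1-t)P_0+tP_1$. Let $Q=P_0+P_1$.

Fix $q=M(j;\cdot)-M(k;\cdot)$. Write $A=A_j-A_k$ and $f=\|Q^{1/2}AQ^{1/2}\|_F$. Let $e(t)$ and $v(t)$ be the mean and standard deviation of $q$ under $N(\mu_t,P_t)$. Then $e$ is a polynomial of degree at most two, and
$$v(t)^2=\|P_t^{1/2}\nabla q(\mu_t)\|^2+2\|P_t^{1/2}AP_t^{1/2}\|_F^2.\tag{13}$$
Both terms increase with the covariance matrix. Put $[q]=\max_t\{|e(t)|+v(t)\}$.

For each $i$, the vector $y_i+X_b$ has distribution $N(\mu_{t_b},P_{t_b})$, where $t_1,t_2,t_3\in[0,1]$ are spaced $1/K$ apart. Also $\operatorname{cov}(y_i)\preceq Q$. By (5), the following hold for all $i,b,j,k$, except with probability $CKN^2e^{-cK}\le c_0/5$:
$$\|Q^{1/2}A(y_i-Ey_i)\|^2\le Kf^2,\tag{14}$$
$$\big|E[q(y_i+X_b)\mid G]-e(t_b)\big|\le Kv(t_b),\tag{15}$$
$$|q(\theta_0)|,\ |q(\theta_1)|\le K[q].\tag{16}$$

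Assume these inequalities and write $\epsilon=\epsilon_i(q)$. Since $\operatorname{cov}(X_b)\succeq Q/K$, the variance formula (13), applied conditionally on $G$, gives
$$f\le K\epsilon,\qquad\|Q^{1/2}\nabla q(y_i+b\Delta/K)\|\le K^{1/2}\epsilon.$$
Comparing $b=1$ with $b=2$ gives $\|Q^{1/2}A\Delta\|\le K^{3/2}\epsilon$. Together with (14) this yields $\|Q^{1/2}\nabla q(\mu_t)\|\le5K^{3/2}\epsilon$ for all $t$. By (13), $v(t)\le CK^{3/2}\epsilon$ for all $t$.

Now (15) gives $|e(t_b)|\le CK^{5/2}\epsilon$ for $b=1,2,3$. Lagrange interpolation at these three points costs a factor $CK^2$. Therefore
$$[q]\le CK^{9/2}\epsilon_i(q).\tag{17}$$
This holds for all $i,j,k$ at once, so it applies to the random polynomials $q_i$.

*Step 4: conclusion.* The vector $\theta_0$ is $x_0$ plus five independent increments, and $\theta_1$ is $x_{2K}$ plus five independent increments. So on $\Omega$, outside an event of probability $c_0/5$, both $r(h_0;\theta_0)$ and $r(h_{2K};\theta_1)$ are at most $CR$. By (12), (16) and (17), with probability greater than $1-c_0$,
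$$r(h_K;\theta_u)\le CR+\sum_i|q_i(\theta_u)|\le CK^8R,\qquad u=0,1.$$
Since $h_K$ is independent of $(\theta_0,\theta_1)$, some fixed $h$ satisfies $r(h;\theta_u)\le CK^8R$ for $u=0,1$ with probability greater than $1-c_0$. By (10), $r(h;\pi_0)$ and $r(h;\pi_1)$ are at most $CK^8R$. This bounds the gap and proves (4). ∎

## 5. COMPARISON WITH RICE'S CRITERION

We evaluate the modulus in an example where the minimum need not be regular. In an orthonormal basis let
$$S_h=\operatorname{diag}\{(1+h^2i^2)^{-1}\},\qquad H=\{2^{-j}:0\le j\le\log_2n\},\qquad W=I/n.$$
This is the frequency response of the two-sided exponential kernel, a nonnegative kernel of order two. The class is the whole Sobolev ellipsoid $\Theta=\{m:\sum i^{2\beta}m_i^2\le a^2n\}$, with no lower bound on the curvature of $m$. Rice's selector minimizes $\|Y-S_hY\|^2+2\operatorname{tr}S_h$. In this section constants may depend on $a$ and $\beta$, and $n$ is large.

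**THEOREM 2** *In this example let A1 hold, and fix $a>0$ and $\beta\ge9/4$. The minimax regret, and the maximal regret of the selector of section 3 with $\delta=n^{-2}$, are of order $n^{-4\beta/(4\beta+1)}$ up to powers of $\log n$. The maximal regret of Rice's selector is at least $cn^{-9/10}$.*

*Proof* Let $w(x)=x^4/(1+x^2)^2$ and $\Sigma=P+\mu\mu^T$. Then
$$nM(h;\pi)=\sum_iw(hi)\Sigma_{ii}+V(h),\qquad V(h)\asymp1/h.$$
Put $k=\lceil n^{2/(4\beta+1)}\rceil$, so that $nk^{-2\beta}\asymp\sqrt k$ and $k^5\le Cn$. Here $\bar r\le C$. By theorem 1, the first assertion follows if, for every $a$,
$$c\min(1,d^2)\sqrt k\le n\,\omega(\Theta,d)\le C(1+d^2)\sqrt k.\tag{18}$$

For the upper bound in (18), take a $d$-close pair with optimal bandwidths $h_0,h_1$. Its gap is at most
$$\{M(h_0;\pi_1)-M(h_0;\pi_0)\}+\{M(h_1;\pi_0)-M(h_1;\pi_1)\}.$$
By symmetry it suffices to treat the first term. Splitting the sum at $k$ and using (2), we bound $n$ times this term by
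$$a^2nk^{-2\beta}+d^2\sqrt k+d^2+2d\sqrt J,\qquad J=\sum_{i\le k}w(h_0i)^2\Sigma_{0,ii}.$$
It remains to show $J\le Ck$. If $h_0=\min H$, then $J\le h_0^4a^2n\le C$. Otherwise let $h'$ be the largest element of $H$ not exceeding $\min(h_0,1/k)/2$. We have $w(h'i)\le w(h_0i)$ for all $i$, and $w(h'i)\le w(h_0i)/2$ for $i\le k$. The optimality of $h_0$ therefore gives
$$\sum_{i\le k}w(h_0i)\Sigma_{0,ii}\le2V(h')\le C\max(1/h_0,k).$$
Since $w(h_0i)\le\min(1,h_0k)$ for $i\le k$, we obtain $J\le Ck$.

For the lower bound in (18), put $p=c\min(1,d^2)/\sqrt k$. For $0\le u\le1$ let $\pi_{t,u}$ be the distribution with $m_1=\sqrt t$, independent symmetric $m_i=\pm\sqrt{up}$ for $k<i\le2k$, and all other coordinates zero. For small $c$ and $c_2$ it is supported on $\Theta$ whenever $t\le c_2k^5$. The pair $\pi_{t,0},\pi_{t,1}$ is $d$-close, and its midpoint has the moments of $\pi_{t,1/2}$.

Let $t$ range over $[c_1k^5,c_2k^5]$. The random coordinates contribute at most $\sqrt k$ to $nM$. So every optimal bandwidth for $\pi_{t,1/2}$ lies within an absolute factor of $t^{-1/5}$. If $c_2/c_1$ is large the optimum must change, and at some $t$ there are two optimal bandwidths $h\ge2h'$, both of order $1/k$. Use $h$ to bound $M_0(\pi_{t,0})$ and $h'$ to bound $M_0(\pi_{t,1})$. Then $n$ times the gap is at least
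$$\frac p4\sum_{k<i\le2k}\{w(hi)-w(h'i)\}\ge cpk.$$
This proves (18).

For Rice's selector take $m=(\sqrt t,0,\dots,0)$ with $c_1n\le t\le c_2n$. As above, there is a tie at some $t$. Only boundedly many bandwidths, all of order $n^{-1/5}$, have $nM$ within $n^{1/5}$ of the optimum. Their values of $nM$ are linear in $t$, with slopes differing by at least $cn^{-4/5}$. So at some other $t$ the best bandwidth beats the second best by $cn^{1/5}$.

By continuity there is a $t$ at which this margin equals $c'n^{1/10}$, for any fixed $c'>0$. For these two bandwidths the difference of the criteria has mean $c'n^{1/10}$ and variance at least $2\sum_i\{w(hi)-w(h'i)\}^2\ge cn^{1/5}$. If $c'$ is small, (5) shows that it has the wrong sign with probability at least $c_0$. The best bandwidth is then not selected, and the regret is at least $c'n^{-9/10}$. ∎

## 6. CONCLUDING REMARKS

Within the precision of theorem 1, the difficulty of tuning a linear smoother depends on the family only through the second differences of its oracle risk. Two normal priors always suffice to exhibit this difficulty, and $O(\log n)$ pilot stages always suffice to attain it. The proofs use only that each risk is a quadratic polynomial in $m$. They therefore apply unchanged to the linear estimation of any linear transform of $m$, such as a divided difference or one component of a time series.

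Several restrictions remain. The logarithmic factors mean that the theorem identifies exponents, and cannot separate an exact root $n$ rate from a slightly slower one. Normality and knowledge of $\sigma$ are used to split the noise, and the class $\Theta$ must be supplied. The regret refers to the MASE-optimal bandwidth, which is the target in [11, 13], and not to the bandwidth minimizing the realized error. Finally, the selector is far more expensive than classical DS, and its performance at moderate sample sizes has not been studied.
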